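\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\title{Jump-Diffusion Risk-Sensitive Asset Management:\\ Sharp Asymptotics of Downside Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how small the risk of missing a growth target over a long horizon $T$ can be made in a nonlinear jump-diffusion factor model. The market coefficients are bounded, the factor is mean reverting and mixing, and portfolios lie in a compact convex set with a solvency margin. Jumps may be simultaneous and of infinite variation. For each nondegenerate target, the minimal shortfall probability is given up to a bounded factor by the solution of one scalar viscous Hamilton--Jacobi equation. Under a non-lattice condition the factor converges. For almost every target in the relevant range, the probability is $T^{-\beta+o(1)}e^{-IT}$ with $\beta=\sigma^2/(2K'')$, where $K$ and $\sigma^2$ are read off the risk-sensitive problem. Where $K''$ jumps, as it can when a constraint starts to bind, $\beta$ is instead determined by zeros of parabolic cylinder functions. The optimal order is attained by a risk-sensitive investor who adjusts her risk aversion to her wealth.
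\end{abstract}

\section{Introduction}
A risk-sensitive asset manager with risk aversion $\theta>0$ ranks a strategy $h$, with terminal wealth $V_T$, by
\[
J(\theta,h)=-\frac1\theta\ln\E\big[e^{-\theta\ln V_T}\big].
\]
To first order in $\theta$ this is the mean of $\ln V_T$ less $\theta/2$ times its variance, so the criterion is often viewed as a dynamic form of Markowitz's. Following Bielecki and Pliska \cite{BP} and Kuroda and Nagai \cite{KN}, Davis and Lleo \cite{DL} studied its maximization with investment constraints and with jumps in both prices and factors. We ask how well the criterion controls the risk that it stands for. Given a target growth rate $\kappa$, how small can the shortfall probability $\mathbb P(\ln V_T\le\kappa T)$, or the semivariance $\E[((\kappa T-\ln V_T)^+)^2]$, be made, and by which strategy?

For diffusion models the answer is known on the exponential scale. Put $K(\theta)=\lim T^{-1}\ln\inf_h\E V_T^{-\theta}$. The minimal probability is $e^{-IT+o(T)}$, where $I$ is a Legendre transform of $K$, and the relevant risk aversion solves $-K'(\theta)=\kappa$. See Hata, Nagai and Sheu \cite{HNS}, Nagai \cite{Na}, Puhalskii and Stutzer \cite{PS}, Puhalskii \cite{Pu} and the survey of Pham \cite{Ph}. These works leave the factor $e^{o(T)}$ undetermined. Without control one expects the factor $T^{-1/2}$ of Bahadur and Rao \cite{BR}. In the Black--Scholes market, however, the explicit solution of Browne \cite{Br} and F\"ollmer and Leukert \cite{FL} gives $T^{-(1+\theta)/2}$, an exponent that also occurs in coding theory \cite{AW}. Once there are nonlinear factors, jumps or constraints, no such formula is available.

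We show that in all the markets of Section~\ref{setting} the missing factor is governed by the scalar equation
\[
s_t=K(\theta-s_y)-K(\theta)+K'(\theta)s_y+\tfrac12\sigma^2(\theta)s_{yy}.
\]
Here $\sigma^2(\theta)$, assumed positive, is the asymptotic variance of the optimal log-wealth under its tilted measure. Thus the factors, jumps and constraints affect the dependence on $T$ only through $K$ and $\sigma^2(\theta)$. The reduction holds up to a bounded factor, and under a non-lattice condition it is an asymptotic equivalence. It requires no smoothness hypothesis on $K$.

Where $K''(\theta)$ exists, the power of $T$ is $\beta=\sigma^2/(2K'')$, which lies between $1/2$ and $(1+\theta)/2$. Jumps alone can place it strictly between these values. A constraint can make $K''$ discontinuous, and at the corresponding target a different exponent appears, which solves a nonlinear eigenvalue problem. When $\beta>1/2$, no strategy chosen independently of the initial wealth is uniformly of optimal order. This includes the maximizers of $J$.

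We do not use the regularity of the HJB equation. The proof cuts time into blocks whose length is the square root of the time to go. On each block, one change of measure and Jensen's inequality give matching upper and lower bounds.

Section~\ref{setting} describes the market, and Section~\ref{dp} states the main result, Theorem~\ref{main}. Sections~\ref{reduction}, \ref{exponent} and \ref{strategy} treat the reduction, the exponent and the strategy in turn. The appendices solve the long-run risk-sensitive problem and give a criterion for the non-lattice condition.

\section{Analytical Setting}\label{setting}
We work on the canonical space of a Brownian motion $W$ in $\R^M$ and an independent Poisson random measure $\mu$ on $(0,\infty)\times\mathbf Z$, with the completed natural filtration $(\mathcal F_t)$. Here $\mathbf Z$ is a Borel space, the intensity $dt\,\nu(dz)$ is $\sigma$-finite, and $\tilde\mu$ is the compensated measure. \emph{The horizons $T$ and $N$ are integers.} The letters $c,C$ denote positive constants that may change from line to line.

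\subsection{Factor Dynamics}
The factor process in $\R^n$ satisfies
\[
dX_t=b(X_t)dt+\Lambda(X_t)dW_t+\int_{\mathbf Z}\xi(X_{t-},z)\tilde\mu(dt,dz),\qquad X_0=x.
\]
\begin{assumption}\label{A1}
(i) $b$ is locally Lipschitz and $x'b(x)\le C-c|x|^2$.

(ii) $\Lambda$ is bounded and Lipschitz. The function $\xi$ is bounded and Borel, and $x\mapsto\xi(x,\cdot)$ is bounded and Lipschitz into $L^2(\nu)$.

(iii) The laws $P_1(x,\cdot)$ of $X_1$ are mutually equivalent, and continuous in $x$ in total variation.
\end{assumption}
Condition (iii) holds if $X$ is strong Feller and topologically irreducible. It is immediate for a L\'evy-driven Ornstein--Uhlenbeck process with $\Lambda\Lambda'>0$.

Put $w(x)=(1+|x|^2)^{1/2}$ and $v=w^{1/4}$. By It\^o's formula, $w(X_1)$ is at most $e^{-c}w(x)+C$ plus the terminal value of a martingale with bounded jumps and bounded predictable bracket. Hence there is $\rho_0<1$ such that
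\begin{equation}\label{lyap}
\E_xe^{qg(X_1)}\le C_qe^{q\rho_0g(x)},\qquad q>0,\quad g\in\{v,w\}.
\end{equation}

\subsection{Portfolio Dynamics and Investment Constraints}
There are a money market account with rate $a_0$ and $m$ risky assets with excess drift $\hat a$, volatility $\Sigma$ and relative jumps $\gamma$. The proportions $h_t\in\R^m$ generate the wealth $V=V^h$, with $V_0=1$ and
\[
\frac{dV_t}{V_{t-}}=\big(a_0(X_t)+h_t'\hat a(X_t)\big)dt+h_t'\Sigma(X_t)dW_t+\int_{\mathbf Z}h_t'\gamma(X_{t-},z)\tilde\mu(dt,dz).
\]
\begin{assumption}\label{A2}
(i) $a_0,\hat a,\Sigma,\gamma$ and $\int|\gamma(\cdot,z)|^2\nu(dz)$ are bounded and Borel.

(ii) The feasible region $\mathcal J\subset\R^m$ is nonempty, compact and convex, and $1+h'\gamma(x,z)\ge c$ for all $h\in\mathcal J$ and all $x,z$.
\end{assumption}
Unlike \cite{DL}, we require time homogeneity, mean reversion and a uniform solvency margin. On the other hand, prices and factors may jump together, and the factor jumps may have infinite variation.

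The class $\mathcal A$ consists of all predictable $\mathcal J$-valued processes. The characteristics and jumps of $\ln V$ are bounded, so
\begin{equation}\label{mom}
\sup_{x,h}\E_xV_N^q<\infty,\qquad q\in\R.
\end{equation}
Funds can be \emph{pooled}: if $c_k\ge0$ and $\sum c_k=1$, then $\sum c_kV^{h_k}$ is the wealth of a strategy in $\mathcal A$, namely the wealth-weighted mean of the $h_k$.

\subsection{Problem formulation}
For a target $\kappa$ and initial wealth $e^y$, the surplus is $Y_t=y+\ln V_t-\kappa t$. Given a nonincreasing loss $\ell\ge0$, we study
\[
p_T^\ell(x,y)=\inf_{h\in\mathcal A}\E_x\ell(Y_T).
\]
The shortfall probability and the semivariance correspond to $\ell(y)=1_{\{y\le0\}}$ and $\ell(y)=(y^-)^2$.

\section{Dynamic programming and the value function}\label{dp}
\subsection{The Risk-Sensitive Problem in the Long Run}
\begin{proposition}\label{long}
For each $\theta>0$ the limit $K(\theta)=\lim_NN^{-1}\ln\inf_h\E_xV_N^{-\theta}$ exists and does not depend on $x$. There are a Borel function $\phi_\theta$ with $\phi_\theta(0)=0$ and a strategy $h^\theta$, with wealth $V^\theta$, such that
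\[
\chi^\theta_N=(V_N^\theta)^{-\theta}\exp\{\phi_\theta(X_N)-\phi_\theta(x)-NK(\theta)\}
\]
is a martingale. On $(j,j+1]$ the strategy is a fixed measurable function of $\theta$, $X_j$ and the noise increments after time $j$. Let $\E^\theta_x$ denote expectation with density $\chi^\theta$. The following hold, with $C$ and $\rho<1$ locally uniform in $\theta$.

(i) $\E_x^\theta[V_N^h/V_N^\theta]\le1$ for all $h\in\mathcal A$.

(ii) $|\phi_\theta|\le Cv$ and $|\phi_\vartheta-\phi_\theta|\le C|\vartheta-\theta|v$.

(iii) $\E^\theta_xe^{qw(X_N)}\le\exp\{q(C+\rho^Nw(x))\}$ for $0\le q\le1$. The tilted law of $X_N$ is within $C\rho^Nw(x)$ of an invariant law $\pi_\theta$ in total variation.

(iv) $K$ is differentiable. Put $\kappa(\theta)=-K'(\theta)$ and $\zeta^\theta_N=\ln V_N^\theta-\kappa(\theta)N$. There is $\sigma(\theta)\ge0$ such that
\[
|\E^\theta_x(\zeta_N^\theta)^2-N\sigma^2(\theta)|\le C\sqrt N\,w(x),\qquad \E^\theta_x(\zeta_N^\theta)^4\le CN^2w(x).
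\]

(v) $\sigma^2$ is locally H\"older of order $1/8$, $K'$ is locally Lipschitz, and
\[
\sigma^2(\theta)/(1+\theta)\le K''(\theta)\le\sigma^2(\theta)\quad\text{for almost every }\theta.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{appA}. \end{proof}

Call $\theta$ \emph{non-lattice} if, when $X_0$ has law $\pi_\theta$, there are no $d>0$ and Borel $G$ such that $\ln V_1^\theta-G(X_0,X_1)\in d\mathbb Z$ almost surely. This implies $\sigma(\theta)>0$, since $\sigma^2(\theta)$ is at least the mean conditional variance of $\ln V^\theta_1$ given $(X_0,X_1)$. The condition holds if the assets have nondegenerate Brownian noise of their own and $h^\theta$ is not all cash (Appendix~\ref{appB}).

\subsection{The Scalar Equation}
From now on fix $\theta>0$ with $\sigma=\sigma(\theta)>0$. We call $\kappa=\kappa(\theta)$ a nondegenerate target, and put $\phi=\phi_\theta$,
\[
I=-\theta\kappa-K(\theta),\qquad H(\eta)=K(\theta+\eta)-K(\theta)+\kappa\eta .
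\]
Fix $\eta_0\in(0,\theta/5]$ such that $\sigma(\cdot)>0$ on $[\theta-\eta_0,\theta+\eta_0]$. Then $H(0)=H'(0)=0$ and $c\le H''\le C$ on $[-\eta_0,\eta_0]$. Let $s$ be the solution, with $|s_y|\le\eta_0$, of
\begin{equation}\label{HJ}
s_t=H(-s_y)+\tfrac12\sigma^2s_{yy}
\end{equation}
on $[1,\infty)\times\R$ with $s(1,y)=-\eta_0\ln\cosh y$.

Let $\lambda(z)$ be the principal Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator $-f''(x)+xf'(x)$ on $(z,\infty)$. It is a continuous increasing bijection of $\R$ onto $(0,\infty)$, with $\lambda(0)=1$. The eigenfunction is $e^{x^2/4}D_{\lambda(z)}(x)$, so $z$ is the largest zero of the parabolic cylinder function $D_{\lambda(z)}$; compare Breiman \cite{Bre}.

\subsection{Main result}
A sequence $(T_k,x_k,y_k)$ is \emph{central} if $T_k\to\infty$, $x_k$ is bounded and $y_k=O(\sqrt{T_k})$. Put $U(y)=e^{-\theta y-\eta_0|y|}$.

\begin{theorem}\label{main}
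Let Assumptions \ref{A1} and \ref{A2} hold, let $\sigma(\theta)>0$, and let $\ell\not\equiv0$ be nonincreasing with $0\le\ell\le CU$.
\begin{enumerate}
\item Along every central sequence, the ratio
\begin{equation}\label{ratio}
p_T^\ell(x,y)\big/\exp\{-IT-\theta y+\phi(x)+s(T,y)\}
\end{equation}
is eventually bounded away from $0$ and $\infty$. If $\theta$ is non-lattice, it converges to a constant $c_\ell\in(0,\infty)$ that does not depend on the sequence.

\item Suppose that $|H(\eta)-\frac12k_\pm\eta^2|\le\omega(|\eta|)\eta^2$ for $0\le\pm\eta\le\eta_0$, where $\omega$ is nondecreasing and $\omega(0+)=0$. Define $z_0$ and $\beta$ by
\begin{equation}\label{beta}
\frac{\lambda(z_0)}{k_+}=\frac{\lambda(-z_0)}{k_-}=\frac{2\beta}{\sigma^2}.
\end{equation}
Then $\frac12\le\beta\le\frac{1+\theta}2$, and along central sequences
\[
p_T^\ell(x,y)=T^{-\beta+o(1)}e^{-IT-\theta y}.
\]
If $\int_0^{\eta_0}\omega(r)\,dr/r<\infty$, the factor $T^{o(1)}$ is bounded above and below. If moreover $\theta$ is non-lattice, then for fixed $x,y$
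\[
p_T^\ell(x,y)\sim C_\ell\,e^{\phi(x)-\theta y}\,T^{-\beta}e^{-IT},\qquad 0<C_\ell<\infty .
\]

\item The order of magnitude in part 1 is attained by a strategy that follows $h^{\vartheta_j}$ on each of $O(\sqrt T)$ intervals, where $\vartheta_j$ is a nondecreasing function of the surplus at the start of the interval. By contrast, for each $x$ there are $A,c>0$ such that, for all large $T$ and every $h\in\mathcal A$,
\begin{equation}\label{blind}
\sup_{|y|\le A\sqrt T}e^{IT+\theta y}\,\E_x\ell(y+\ln V_T^h-\kappa T)\ge cT^{-1/2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Propositions \ref{twosided} and \ref{constant}. Part 2 follows from part 1 and Proposition~\ref{selfsim}. Part 3 is proved in Section~\ref{strategy}.
\end{proof}

\begin{corollary}
Under Assumptions \ref{A1} and \ref{A2}, for almost every $\kappa=\kappa(\theta)$ in the range of $-K'$, the minimal shortfall probability and the minimal semivariance are both
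\[
T^{-\beta+o(1)}e^{-IT},\qquad \beta=\frac{\sigma^2(\theta)}{2K''(\theta)}.
\]
\end{corollary}
\begin{proof}
The locally Lipschitz map $K'$ sends the set where $K''$ is zero or undefined to a null set. Elsewhere $\sigma^2\ge K''>0$, $k_\pm=K''$ and $z_0=0$.
\end{proof}

\section{Reduction to the Scalar Equation}\label{reduction}
The proof of part 1 has four steps, carried out in \S\S4.1--4.4.

\emph{Step 1.} We obtain scale-invariant estimates for \eqref{HJ}.

\emph{Step 2.} We show that solutions of \eqref{HJ} satisfy the dynamic programming equation over blocks of length $\sqrt t$, with summable errors.

\emph{Step 3.} We iterate, and pool funds to reach general losses.

\emph{Step 4.} We prove that the ratio \eqref{ratio} converges, by a strong maximum principle.

Call $\ell$ \emph{smooth} if $\ln\ell$ is Lipschitz and $cU\le\ell\le CU$. For such $\ell$ the function
\[
u_T(x,y)=\ln p_T^\ell(x,y)+IT+\theta y
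\]
is Lipschitz in $y$, uniformly in $T$ and $x$. The factor does not depend on $h$, and $h\mapsto\ln V_T^h$ is continuous from $L^2(dt\times\mathbb P)$ to $L^2(\mathbb P)$. By \eqref{mom}, the infimum may therefore be taken over a fixed countable set of piecewise constant strategies. So $u_T$ is Borel, nearly optimal strategies can be chosen measurably, and conditioning at time $N$ gives
\begin{equation}\label{DPP}
u_{T+N}=\mathcal S_Nu_T,\qquad \mathcal S_Nf(x,y)=\inf_h\ln\E_x\big[e^{-NK(\theta)}V_N^{-\theta}e^{f(X_N,Y_N)}\big].
\end{equation}

\subsection{Estimates for the Scalar Equation}
The slope $\eta=-s_y$ of a solution of \eqref{HJ} satisfies
\begin{equation}\label{burgers}
L\eta=0,\qquad L=\partial_t+H'(\eta)\partial_y-\tfrac12\sigma^2\partial_{yy}.
\end{equation}
We use the classical existence, comparison and regularity theory for this equation \cite{LSU}. A solution is \emph{regular} on $[t_0,\infty)$, with constant $C_0$, if
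\[
|\eta|\le\eta_0,\qquad 0\le\eta_y\le C_0/t,\qquad|\eta_{yy}|\le C_0t^{-3/2}.
\]

\begin{lemma}\label{scalar}
The solution $s$ is regular on $[1,\infty)$, and
\begin{equation}\label{slope}
\eta_y\ge c(\eta_0^2-\eta^2)/t,\qquad |\eta|\le C(|y|+\sqrt t)/t .
\end{equation}
Moreover $\sqrt t\,\eta\operatorname{sgn}y\to\infty$ as $t\to\infty$ and $|y|/\sqrt t\to\infty$.
\end{lemma}
\begin{proof}
For the derivative bounds we may mollify $H$. The maximum principle gives $|\eta|\le\eta_0$. Since $L\eta_y=-H''\eta_y^2$, it also gives Oleinik's bound $0\le\eta_y\le C/t$. The function $P=t\eta_y-c(\eta_0^2-\eta^2)$ satisfies
\[
LP=\eta_y-(tH''+c\sigma^2)\eta_y^2.
\]
For small $c$, this is nonnegative wherever $P<0$, and $P\ge0$ at $t=1$. Hence $P\ge0$.

Given $(t_1,y_1)$, put $\eta_1=\eta(t_1,y_1)$ and
\[
f(\tau,z)=\sqrt{t_1}\,\big[\eta\big(t_1\tau,\,y_1+t_1(\tau-1)H'(\eta_1)+\sqrt{t_1}z\big)-\eta_1\big].
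\]
Then $f_\tau+B(f)f_z=\frac12\sigma^2f_{zz}$, where $B$ is uniformly Lipschitz and $B(0)=0$. Also $f(1,0)=0$, and $|f_z|\le C$ for $\tau\ge1/2$. Integrating against a bump function and applying Gronwall's lemma bounds $f$ locally. The $L^p$ and Schauder estimates then bound its local $C^{2+1/2}$ norm in $z$. For $t_1\le2$ they are applied up to the initial line. This proves regularity.

Since $s_t$ is bounded, $s(t,y)+\eta_0|y|$ is bounded for each $t$. So $\eta(t,\cdot)$ has a zero $y_*(t)$, which is unique because $P\geq0$. By \eqref{burgers},
\[
y_*'=-\tfrac12\sigma^2\eta_{yy}/\eta_y=O(t^{-1/2}),
\]
and hence $y_*=O(\sqrt t)$. Integrating the two bounds on $\eta_y$ from $y_*$ gives the remaining assertions.
\end{proof}

We record three consequences:
\begin{gather}
|s_y|\le C_A/\sqrt t\quad\text{and}\quad|s_t|\le C_A/t\qquad\text{for }|y|\le A\sqrt t,\label{flat}\\
-C(1+y^2/t)\le s(t,y)-s(t,0)\le C,\label{size}\\
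ts_t\ge-C,\qquad ts_t\to\infty\quad\text{as }t\to\infty,\ |y|/\sqrt t\to\infty.\label{tails}
\end{gather}
The next lemma says that a small dent in $s$ is never repaired.

\begin{lemma}\label{dent}
Let $\psi\ge0$ be smooth, nonzero and compactly supported, and multiply it by a sufficiently small positive constant. For large $t_0$, let $\tilde s$ solve \eqref{HJ} with $\tilde s(t_0,y)=s(t_0,y)-\psi(y/\sqrt{t_0})$. Then $\tilde s$ is regular on $[t_0,\infty)$, $|\tilde s_y-s_y|\le Ct^{-1/2}$, and
\[
\limsup\,(\tilde s-s)(t,y)\le-\delta_\psi<0\qquad\text{as }t\to\infty,\ y=O(\sqrt t).
\]
None of the constants depends on $t_0$.
\end{lemma}
\begin{proof}
By \eqref{slope} the initial function is concave, with slopes in $[-\eta_0,\eta_0]$. Regularity follows as in Lemma~\ref{scalar}, using the Schauder estimate up to the initial line. By comparison $0\le s-\tilde s\le\sup\psi$. Interpolation with the bounds on the second derivatives gives the estimate of the slopes.

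In the variables $(t/t_0,z)$, where $z=y/\sqrt{t_0}$, the difference $s-\tilde s$ solves a heat equation with initial value $\psi$ and drift $O(1+|z|)$. So for each $A$ there is $\delta_A>0$ with $(s-\tilde s)(2t_0,y)\ge\delta_A$ for $|y|\le A\sqrt{t_0}$. By \eqref{tails} we can fix $A$ such that, for $0<\delta\le1$, the difference $s(2t_0+\delta t_0,y)-s(2t_0,y)$ is at least $\delta$ for $|y|\ge A\sqrt{t_0}$, and at least $-C\delta$ everywhere. If $(C+1)\delta\le\delta_A$, then
\[
\tilde s(t,\cdot)\le s(t+\delta t_0,\cdot)-\delta
\]
at $t=2t_0$, and hence at all later times. Now use \eqref{flat}.
\end{proof}

\subsection{Comparison over One Block}
Let $\alpha=1/32$ and $\varepsilon(t)=t^{-1/2-\alpha}$. For any regular solution $s$, with slope $\eta$, put
\[
\Psi^\pm_t(x,y)=s(t,y)+\phi_{\theta+\eta(t,y)}(x)\pm\varepsilon(t)w(x).
\]

\begin{lemma}\label{block}
There are $t_*$ and $C$, depending on $s$ only through $C_0$, with the following property. If $t\ge t_*$, $\frac12\sqrt t\le N\le2\sqrt t$, $0\le\delta\le\frac12$ and $t^\pm=t+N\pm Nt^{-\alpha}$, then
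\[
\mathcal S_N(\Psi_t^++\delta w)\le\Psi^+_{t^+}+C(\varepsilon(t)+\delta),\qquad
\mathcal S_N\Psi_t^-\ge\Psi^-_{t^-}-C\varepsilon(t).
\]
\end{lemma}
\begin{proof}
Fix $(x,y)$. There is a unique $\bar y$, continuous and increasing in $y$, with $y=\bar y+NH'(\eta(t,\bar y))$. Put $\varepsilon=\varepsilon(t)$ and
\begin{equation}\label{choice}
\bar\eta=\eta(t,\bar y),\qquad q=\eta_y(t,\bar y),\qquad\vartheta=\theta+\bar\eta .
\end{equation}

\emph{Step 1: along a characteristic.} For $|z|\le\sqrt t$ and $0\le r\le N$, let
\[
f(r,z)=\eta(t+r,\bar y+z+rH'(\bar\eta)).
\]
By \eqref{burgers}, $|f_r|\le C|f-\bar\eta|/t+Ct^{-3/2}$. Since $|f(0,z)-\bar\eta|\le Ct^{-1/2}$, we get $|f(r,z)-f(0,z)|\le C/t$. A difference quotient with step $t^{1/4}$ then gives $f_z(r,0)=q+O(t^{-5/4})$. The derivative of $s$ along the line $z=0$ is $H(f)-fH'(\bar\eta)-\frac12\sigma^2f_z$, and its first two terms together are stationary at $f=\bar\eta$. Thus
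\begin{equation}\label{char}
s(t+N,y)=s(t,\bar y)+N\big(H(\bar\eta)-\bar\eta H'(\bar\eta)\big)-\tfrac12\sigma^2Nq+O(t^{-3/4}).
\end{equation}

At fixed $y$ we have $|\eta_t|\le C|\eta|/t+Ct^{-3/2}$. So $|\eta(\cdot,y)-\bar\eta|\le C\varepsilon|\bar\eta|+C/t$ on $[t^-,t^+]$, and there $s_t\ge c\bar\eta^2-C/t$. Proposition~\ref{long}(ii) and the inequality $Cv\le w/4+C'$ now give
\begin{equation}\label{slack}
\pm\big(\Psi^\pm_{t^\pm}(x,y)-s(t+N,y)-\phi_\vartheta(x)\big)\ge cNt^{-\alpha}\bar\eta^2+\tfrac14\varepsilon w(x)-C\varepsilon .
\end{equation}

\emph{Step 2: change of measure.} Write $s(t,\bar y+z)=s(t,\bar y)-\bar\eta z-D(z)$. Then $D$ is convex, $D(0)=D'(0)=0$, and
\[
|D'|\le2\eta_0,\quad D''\le C/t,\quad (D')^2\le CD/t,\quad|D(z)-\tfrac12qz^2|\le Ct^{-3/2}|z|^3 .
\]
Let $\zeta=\zeta_N^\vartheta$, $R=V_N/V_N^\vartheta$, $\bar v=v(X_N)$ and $\bar w=w(X_N)$. Since $H'(\bar\eta)=\kappa-\kappa(\vartheta)$, we have $Y_N-\bar y=\zeta+\ln R$. By the definition of $\chi^\vartheta$ and \eqref{char}, the quantity minimized in $\mathcal S_N(\Psi^\pm_t+\delta w)$ equals
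\begin{equation}\label{decomp}
s(t+N,y)+\phi_\vartheta(x)+\tfrac12\sigma^2Nq+O(t^{-3/4})+\Xi^\pm,
\end{equation}
where
\[
\Xi^\pm=\ln\E_x^\vartheta\exp\{-\vartheta\ln R-D(\zeta+\ln R)+\mathcal E+(\delta\pm\varepsilon)\bar w\}.
\]
Here $\mathcal E=(\phi_{\theta+\eta(t,Y_N)}-\phi_\vartheta)(X_N)$, so that $|\mathcal E|\le C|D'(\zeta+\ln R)|\bar v$. By Proposition~\ref{long}(iv),
\begin{equation}\label{ED}
\E^\vartheta_xD(\zeta)=\tfrac12\sigma^2(\vartheta)Nq+O(t^{-3/4}w(x)),\qquad\E^\vartheta_xD(\zeta)^2\le Cw(x)/t.
\end{equation}

\emph{Step 3: upper bound.} Use the strategy $h^\vartheta$, so that $R=1$. For large $t$,
\[
|\mathcal E|\le t^{-1/4}D(\zeta)+Ct^{-3/4}\bar v^2\le t^{-1/4}D(\zeta)+\varepsilon\bar w .
\]
The exponent in $\Xi^+$ is therefore at most $B-A$, where $A=(1-t^{-1/4})D(\zeta)$ and $B=(2\varepsilon+\delta)\bar w$. Both are nonnegative, so $e^{B-A}\le e^B-(1-e^{-A})$. Put $a_1=\E^\vartheta_x(1-e^{-A})$ and $b_1=(2\varepsilon+\delta)(C+\rho^Nw(x))$. Proposition~\ref{long}(iii) gives
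\[
\Xi^+\le\ln(e^{b_1}-a_1)\le2b_1-a_1.
\]
As $a_1\ge\E^\vartheta_x(A-A^2/2)$, we obtain
\begin{equation}\label{up}
\Xi^+\le-\E^\vartheta_xD(\zeta)+Ct^{-3/4}w(x)+C(\varepsilon+\delta).
\end{equation}

\emph{Step 4: lower bound.} Let $h$ be arbitrary and $\delta=0$. Put $j(z)=(|z|-1)^+$, so that $j(z)\le e^z-1-z$. By Proposition~\ref{long}(i),
\begin{equation}\label{penalty}
\E^\vartheta_x[-\ln R]\ge\E^\vartheta_xj(\ln R).
\end{equation}
Write $j=j(\ln R)$ and $d=|D'(\zeta+\ln R)|$. The two bounds on $D'$ give $d\le C(|\zeta|+1)/t+C\sqrt{j/t}$. By convexity, $D(\zeta+\ln R)\le D(\zeta)+d+2\eta_0j$. Since $2\eta_0\le\vartheta/2$, Young's inequality gives
\[
D(\zeta+\ln R)-\mathcal E\le D(\zeta)+\vartheta j+C\bar v(|\zeta|+\bar v)/t .
\]
Jensen's inequality and \eqref{penalty} now yield
\begin{equation}\label{down}
\Xi^-\ge-\E^\vartheta_xD(\zeta)-Ct^{-3/4}w(x)-C\varepsilon .
\end{equation}

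\emph{Step 5: conclusion.} Insert \eqref{ED}, \eqref{up} and \eqref{down} into \eqref{decomp}, and compare with \eqref{slack}. The terms $Ct^{-3/4}w$ are absorbed by $\varepsilon w/4$. There remains
\[
\tfrac12Nq|\sigma^2(\vartheta)-\sigma^2|\le CN|\bar\eta|^{1/8}/t.
\]
This is at most $C\varepsilon$ if $|\bar\eta|\le t^{-1/4}$. Otherwise it is at most $cNt^{-\alpha}\bar\eta^2$ for large $t$.
\end{proof}

\begin{corollary}\label{iterate}
Let $s$ be regular on $[t_0,\infty)$, with $t_0$ large in terms of $C_0$, and let $0\le\delta\le\frac12$. If $u_{T_0}\le\Psi^+_{t_0}+\delta w+m$ for a constant $m$, then for $T\ge T_0+\sqrt{t_0}$
\[
u_T\le\Psi^+_{t(T)}+m+C(\delta+t_0^{-\alpha}),\qquad\text{where }t(T)/T\to1 .
\]
The analogous lower bound holds for $\Psi^-$, with $\delta=0$.
\end{corollary}
\begin{proof}
Apply \eqref{DPP} and Lemma~\ref{block} repeatedly, with $t_{i+1}=t_i^\pm$. Take $N_i=\lceil\sqrt{t_i}\,\rceil$ while more than $2\sqrt{t_i}$ units of time remain, and then take the remainder. The errors sum to at most $C\delta+C\sum N_it_i^{-1-\alpha}\le C(\delta+t_0^{-\alpha})$.
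\end{proof}

\subsection{Two-Sided Bounds}
\begin{proposition}\label{twosided}
The ratio \eqref{ratio} is eventually bounded away from $0$ and $\infty$ along every central sequence.
\end{proposition}
\begin{proof}
First let $\ell$ be smooth. Then $u_0=-\eta_0|y|+O(1)$, so $\Psi^-_{t_0}-C\le u_0\le\Psi^+_{t_0}+C$ for a fixed large $t_0$. By Corollary~\ref{iterate},
\begin{equation}\label{global}
\Psi^-_{T''}-C\le u_T\le\Psi^+_{T'}+C,\qquad T'/T\to1,\quad T''/T\to1 .
\end{equation}
By \eqref{flat} this proves the claim, with asymptotic bounds that do not depend on the sequence. The upper bound for general $\ell$ follows from $\ell\le CU$.

Let $p_T$ be the value for the loss $1_{\{y\le0\}}$, and put $\Pi_T=e^{-IT+s(T,0)}$. By \eqref{global} and \eqref{size}, $p_T(x,y)\le Ce^{-\theta y}\Pi_T$ for bounded $x$ and \emph{all} $y$. Split the capital in proportions $c_k=c/(1+k^2)$, $k\in\mathbb Z$. Let the $k$th fund nearly minimize the probability that its own surplus ends at or below $k$. The pooled surplus exceeds that of each fund, and $U$ is decreasing. Hence
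\[
p^U_T(x,y)\le\sum_kU(k-1)\,p_T(x,y-k+\ln c_k).
\]
The $k$th term is at most $Ce^{-\eta_0|k|}c_k^{-\theta}e^{-\theta y}\Pi_T$. Given $A$, the left side is at least $ce^{-\theta y}\Pi_T$ for $|x|\le A$, $|y|\le A\sqrt T$ and large $T$. So a fixed finite set of terms contributes at least half of this amount. By monotonicity, $p_T(x,y-C)\ge c'e^{-\theta y}\Pi_T$. Finally, $\ell\ge c1_{\{y\le y_0\}}$ for some $y_0$.
\end{proof}

\subsection{Convergence of the Constant}
Assume now that $\theta$ is non-lattice, and write $\zeta_N=\zeta_N^\theta$.

\begin{lemma}\label{shift}
Let $G_k(x,y)$ be Borel, uniformly bounded and uniformly Lipschitz in $y$. If $N_k\to\infty$, $x_k$ is bounded and $z_k=o(\sqrt{N_k})$, then
\[
\E^\theta_{x_k}G_k(X_{N_k},z_k+\zeta_{N_k})-\E^\theta_0G_k(X_{N_k},\zeta_{N_k})\to0 .
\]
\end{lemma}
\begin{proof}
At the cost of a uniformly small error, add to $\zeta_N$ a small independent variable whose characteristic function is supported in a compact interval $[-a,a]$.

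Start the chain from $\pi_\theta$. Given $(X_0,\dots,X_N)$, the increments of $\zeta$ are independent, with characteristic functions $\varphi_i$. The random function $\min\{1,(1-|\varphi_i(\tau)|^2)/\tau^2\}$ extends continuously to $[-a,a]$. Its mean is positive everywhere, by the non-lattice condition. The ergodic theorem in $C[-a,a]$ shows that $\prod_{i\le N}|\varphi_i(\tau)|^2\le e^{-cN\tau^2}$ on $[-a,a]$, with probability tending to one. On this event, Plancherel's theorem shows that the conditional density $f_N$ of the smoothed sum satisfies
\[
\|f_N(\cdot-z)-f_N\|_2\le C|z|N^{-3/4}.
\]
Use Cauchy--Schwarz on $[-A\sqrt N,A\sqrt N]$ and Chebyshev's inequality outside it. For $\delta\le1$ and $A\ge2$ we get
\[
\E^\theta_{\pi_\theta}\sup_{|z|\le\delta\sqrt N}\|f_N(\cdot-z)-f_N\|_1\le C\delta\sqrt A+CA^{-2}+o(1).
\]
So the left side tends to zero if $\delta\to0$ as $N\to\infty$.

Now start from $x_k$ and condition at a fixed time $i$. The law of $X_i$ is within $C\rho^i$ of $\pi_\theta$, and $\zeta_i$ is tight. Both expectations in the lemma therefore equal
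\[
\E^\theta_{\pi_\theta}G_k(X_{N_k-i},\zeta_{N_k-i})+O(\rho^i)+o(1).
\]
Let $i\to\infty$.
\end{proof}

For smooth $\ell$ put $r_T(x,y)=u_T(x,y)-s(T,y)-\phi(x)$. By \eqref{global}, $\limsup|r_T|$ is bounded by a single constant along all central sequences.

\begin{lemma}\label{equi}
If $(T_k,x_k,y_k)$ and $(T_k,x'_k,y'_k)$ are central and $y_k-y_k'=o(\sqrt{T_k})$, then $r_{T_k}(x_k,y_k)-r_{T_k}(x_k',y_k')\to0$.
\end{lemma}
\begin{proof}
Let $\Delta<\infty$ be the supremum of the upper limits of all such differences. Given a small $\epsilon>0$, choose a pair along which the two terms converge to $m$ and $m'$, with $m-m'\ge\Delta-\epsilon$. Choose $N=N_k\to\infty$ with $N=o(T_k)$ and $y_k-y'_k=o(\sqrt N)$. Put
\[
g_k(x,y)=u_{T_k-N}(x,y)-\phi(x)-s(T_k,y_k).
\]
By \eqref{DPP}, with $R=V_N/V_N^\theta$,
\begin{equation}\label{meso}
r_{T_k}(x_k,y_k)=\inf_h\ln\E^\theta_{x_k}\big[R^{-\theta}e^{g_k(X_N,\,y_k+\zeta_N+\ln R)}\big].
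\end{equation}
The same formula holds at $(x_k',y_k')$, up to $o(1)$. By \eqref{global}, \eqref{size} and $|s_y|\le\eta_0$,
\begin{equation}\label{dom}
-C\big(w(x)+(y-y_k)^2/T_k\big)-\eta_0|z|\le g_k(x,y+z)\le C+\tfrac12w(x).
\end{equation}
With Proposition~\ref{long}(iii) and (iv), these bounds supply the uniform integrability used below.

Let $\mathcal R_k=\{|x|\le A_k,\ |y-y_k|\le A_k\sqrt N\}$, where $A_k\to\infty$ slowly enough. Along a subsequence, the supremum and infimum of $g_k$ on $\mathcal R_k$ converge to limits $m^+$ and $m^-$. By \eqref{flat} and the definition of $\Delta$, we have $m^+-m^-\le\Delta$.

Taking $R=1$ in \eqref{meso} gives $m\le m^+$. Jensen's inequality and \eqref{penalty} give
\begin{equation}\label{hat}
m'\ge\limsup_k\E^\theta_{x'_k}\hat g_k(X_N,y_k'+\zeta_N),\qquad\hat g_k(x,y)=\inf_z\{g_k(x,y+z)+\theta j(z)\}.
\end{equation}
Since $\eta_0<\theta$, \eqref{dom} shows that shifts $z$ leading out of $\mathcal R_k$ can be ignored, with probability tending to one. Hence $m'\ge m^-$, and so $m\ge m^+-\epsilon$.

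Put $G_k=(1-e^{g_k-m^+})^+$. Taking $R=1$ again, we find
\[
\limsup_k\E^\theta_{x_k}G_k(X_N,y_k+\zeta_N)\le\epsilon.
\]
By Lemma~\ref{shift}, the same bound holds from $(x'_k,y_k'+z)$, for each fixed $z$. Shifts with $|z|\ge B:=2+\Delta/\theta$ contribute at least $m^+$ to the infimum in \eqref{hat}. Apply Markov's inequality to the events $\{G_k>\delta\}$ on a $\delta$-net of $[-B,B]$, and use the Lipschitz bound on $g_k$. Then $\hat g_k\ge m^+-C\delta$ outside an event of probability at most $C\epsilon/\delta^2+o(1)$. Also $\hat g_k\ge m^+-\Delta-o(1)$ with probability tending to one. Thus
\[
m'\ge m^+-C\delta-C\epsilon/\delta^2,
\]
where $C$ does not depend on the pair. The choice $\delta=\epsilon^{1/3}$ gives $\Delta-\epsilon\le C\epsilon^{1/3}$. Hence $\Delta=0$.
\end{proof}

\begin{proposition}\label{constant}
The ratio \eqref{ratio} has the same limit along all central sequences.
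\end{proposition}
\begin{proof}
First let $\ell$ be smooth. Let $m$ be the supremum of $\limsup r_T$ over all central sequences. Suppose that $r_{T_k}(x_k,y_k)$ converges to a smaller value along a central sequence. We may assume that $y_k/\sqrt{T_k}\to z_*$. By Lemma~\ref{equi} there is $c>0$ such that, for each $A$ and all large $k$,
\[
r_{T_k}(x,y)\le m-c\qquad\text{if }|x|\le A,\quad|y/\sqrt{T_k}-z_*|\le c .
\]
Fix $\psi\le c$ as in Lemma~\ref{dent}, supported in $(z_*-c/2,z_*+c/2)$. For small $\delta>0$ let $t_0=(1+\delta)T_k$, and let $\tilde\Psi^+$ be built from the dented solution $\tilde s$. We claim that, for large $k$,
\begin{equation}\label{start}
u_{T_k}\le\tilde\Psi^+_{t_0}+\delta w+m+C\delta\quad\text{everywhere},
\end{equation}
with $C$ independent of $\delta$.

On $\{|x|\le A,\ |y|\le A\sqrt{T_k}\}$, for any fixed $A$, this follows from the choice of $m$ and $\psi$ and from $ts_t\ge-C$. Elsewhere, \eqref{global} gives
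\[
u_{T_k}-\tilde\Psi^+_{t_0}-\delta w\le C+Cv(x)-\tfrac12\delta w(x)-\int_{T_k'}^{t_0}s_t(t,y)\,dt .
\]
By \eqref{tails}, the right side is less than $m$ outside that set once $A$ is large enough. This proves \eqref{start}.

Fix a large $k$, apply Corollary~\ref{iterate} to $\tilde s$, and let $T\to\infty$ along any central sequence. Lemma~\ref{dent} gives
\[
m\le m-\delta_\psi+C(\delta+t_0^{-\alpha}).
\]
This is false for small $\delta$ and large $k$. Hence $r_T\to m$ along every central sequence.

For general $\ell$, the loss $\tilde\ell(y)=\epsilon^{-1}\int_0^\epsilon\ell(y-z)dz+\delta U(y)$ is smooth. Splitting the capital in proportions $e^{-\epsilon}$ and $1-e^{-\epsilon}$ gives
\[
p_T^\ell(x,y)\le p_T^{\tilde\ell}(x,y)\le p_T^\ell(x,y-2\epsilon)+\delta\,p_T^U\big(x,y+\ln(1-e^{-\epsilon})\big).
\]
So every limit point of \eqref{ratio} lies between $e^{-2\theta\epsilon}(c_{\tilde\ell}-C_\epsilon\delta)$ and $c_{\tilde\ell}$. Let $\delta\to0$ and then $\epsilon\to0$.
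\end{proof}

\section{Identifying the Exponent}\label{exponent}
\subsection{The Self-Similar Solution}
When $k_+\ne k_-$, the exponent comes from a matching condition, as it does for Barenblatt's filtration equation \cite{KPV}.

\begin{proposition}\label{selfsim}
Under the hypothesis of Theorem~\ref{main}, part 2, we have $\frac12\le\beta\le\frac{1+\theta}2$, and $s(t,0)+\beta\ln t$ is $o(\ln t)$. It converges if $\int_0^{\eta_0}\omega(r)\,dr/r<\infty$.
\end{proposition}
\begin{proof}
The function $\lambda(z)/\lambda(-z)$ increases from $0$ to $\infty$, so \eqref{beta} has a unique solution. Since $1$ lies between $\lambda(z_0)$ and $\lambda(-z_0)$, the number $\beta$ lies between $\sigma^2/(2k_+)$ and $\sigma^2/(2k_-)$. Proposition~\ref{long}(v) gives the stated bounds.

The function $f_\lambda(z)=e^{-z^2/4}D_{\lambda-1}(z)$ solves $f''+zf'+\lambda f=0$. It has derivative $-e^{-z^2/4}D_\lambda(z)$, and $f_\lambda'/f_\lambda=-z+O(1)$ at $+\infty$. Define
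\[
F(z)=\frac{\sigma^2}{k_\pm}\ln\frac{f_{\lambda(\pm z_0)}(\pm z)}{f_{\lambda(\pm z_0)}(\pm z_0)}\qquad\text{for }\pm(z-z_0)\ge0 .
\]
Then $F$ increases up to $z_0$ and decreases after it. By \eqref{beta},
\[
F''+k_\pm\sigma^{-2}(F')^2+zF'+2\beta=0
\]
on the two half-lines, so $F$ is $C^2$. Thus $s^*(t,y)=F(y/(\sigma\sqrt t))-\beta\ln t$ solves \eqref{HJ} with $H$ replaced by $H_0(\eta)=\frac12k_{\operatorname{sgn}\eta}\eta^2$.

In the variables $\tau=\ln t$ and $z=y/(\sigma\sqrt t)$, the difference $d=s-s^*$ satisfies
\[
d_\tau=\tfrac12d_{zz}+Bd_z+t(H-H_0)(\eta),\qquad B=\frac z2-\frac{\sqrt t}\sigma\int_0^1H_0'\big(r\eta-(1-r)s^*_y\big)dr .
\]
By \eqref{slope}, $|B|\le C(1+|z|)$. For large $t$ and large $\pm z$ we have $F'=-\sigma^2z/k_\pm+O(1)$, and so $B=O(1)-k_\pm\sqrt t\,\eta/(2\sigma)$. By Lemma~\ref{scalar}, $B\operatorname{sgn}z\le-2$ when $t$ and $|z|$ are large. Hence $g=\cosh z$ satisfies $\frac12g''+Bg'\le C-g$ for large $t$.

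The unit-time transition kernels $P_i$ of this equation therefore satisfy the drift condition of Lemma~\ref{harris}. They satisfy its overlap condition by Girsanov's theorem on a bounded interval. Treating $|z|\le t^{1/4}$ and $|z|>t^{1/4}$ separately, we see that for $\tau\in[i,i+1]$ the source term is at most $\epsilon_ig$ in absolute value, where
\[
\epsilon_i=C\omega(Ce^{-i/4})+Ce^{-i}.
\]
The Feynman--Kac formula gives $d(i+1,\cdot)=P_id(i,\cdot)+O(\epsilon_ig)$. In the seminorm of Lemma~\ref{harris},
\[
[d(i+1,\cdot)]\le\varrho\,[d(i,\cdot)]+C\epsilon_i,\qquad\sup_{i\le\tau\le i+1}|d(\tau,0)-d(i,0)|\le C[d(i,\cdot)]+C\epsilon_i .
\]
Since $\epsilon_i\to0$, we get $d(\tau,0)=o(\tau)$. Under the integral condition $\sum\epsilon_i<\infty$, and $d(\tau,0)$ converges.
\end{proof}

\subsection{The Effect of Jumps, Constraints and Factors}
With constant market coefficients, and an independent dummy factor, $K(\theta)$ is the minimum over $h\in\mathcal J$ of
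\[
\mathcal K(\theta,h)=-\theta(a_0+h'\hat a)+\tfrac12\theta(1+\theta)|\Sigma'h|^2+\int\big((1+h'\gamma)^{-\theta}-1+\theta h'\gamma\big)d\nu .
\]
The strategy $h^\theta$ is the constant minimizer $h$, and $\sigma^2=\mathcal K_{\theta\theta}$. Suppose that $\Sigma\Sigma'>0$ and $h\ne0$. Then $\theta$ is non-lattice.

\emph{Jumps.} If $h$ is interior to $\mathcal J$, then $K$ is smooth near $\theta$ and $K''=\mathcal K_{\theta\theta}-\mathcal K_{\theta h}\mathcal K_{hh}^{-1}\mathcal K_{h\theta}$. Put $l=\ln(1+h'\gamma)$. In $\R^M\times L^2(e^{-\theta l}\nu)$, let $\mathsf c$ be the cosine of the angle between $(\Sigma'h,l)$ and the subspace $\{(\Sigma'k,e^{-l}k'\gamma):k\in\R^m\}$. Differentiation gives $K''=\sigma^2(1-\theta\mathsf c^2/(1+\theta))$, so
\[
\beta=\frac{1+\theta}{2(1+\theta-\theta\mathsf c^2)} .
\]
Here $2\beta$ has the form of Zariphopoulou's distortion power \cite{Za}. Taking $k=h$ shows that $\mathsf c>0$. On the other hand, $\mathsf c=1$ forces $k=h$ and $l=1-e^{-l}$, that is, $l=0$. So $\frac12<\beta<\frac{1+\theta}2$ as soon as the optimal wealth jumps.

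\emph{Constraints.} Take one asset without jumps, with $a_0=0$, $\Sigma=1$, $\hat a>1$ and $\mathcal J=[0,1]$. Then $h=\min\{1,\hat a/(1+\theta)\}$. We find $\beta=\frac12$ for $\theta<\hat a-1$ and $\beta=\frac{1+\theta}2$ for $\theta>\hat a-1$. At $\theta=\hat a-1$ we have $\sigma^2=k_-=1$ and $k_+=1/\hat a$. Hence
\[
\beta=\tfrac12\lambda(-z_0),\qquad\text{where }\lambda(-z_0)=\hat a\,\lambda(z_0).
\]
This value lies strictly between the two one-sided limits.

\emph{Factors.} In the first example, let the short rate $a_0(X)$ be driven by a jump-diffusion factor independent of the asset noise. This adds to $K$ and $\sigma^2$ the corresponding quantities $K_0$ and $\sigma_0^2$ for $\mathcal J=\{0\}$. By Step 5 of Appendix~\ref{appA}, $K_0''=\sigma_0^2$, which is H\"older. The exponent becomes $(\sigma^2+\sigma_0^2)/(2K''+2\sigma_0^2)$.

In all three cases the exact equivalence in part 2 of Theorem~\ref{main} holds. In a general factor model, $\beta>\frac12$ wherever $K''$ exists and the portfolio's Brownian exposure responds to $\theta$ at first order; see \eqref{response}.

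\section{Identifying the Strategy}\label{strategy}
We prove part 3 of Theorem~\ref{main}. Divide $[0,T]$, counting back from $T$, into the $O(\sqrt T)$ blocks used for the upper bound in \eqref{global}. At the start of each block, compute $\vartheta$ from the current surplus by \eqref{choice}, and follow $h^\vartheta$ until the block ends. Step 3 of Lemma~\ref{block} uses exactly this choice. Successive conditioning shows that the expected loss of this strategy obeys the upper bound of Proposition~\ref{twosided}.

Now let $h$ be arbitrary and $R=V^h_T/V_T^\theta$. The quantity under the supremum in \eqref{blind} equals
\[
e^{\phi(x)}\,\E_x^\theta\big[e^{\theta(y+\zeta^\theta_T)-\phi(X_T)}\ell(y+\zeta^\theta_T+\ln R)\big].
\]
For large $A$, Proposition~\ref{long} shows that the event
\[
\{R\le4,\ |\zeta_T^\theta|\le A\sqrt T/2,\ \phi(X_T)\le A\}
\]
has tilted probability at least $\frac12$. On this event, the integral of the bracket over $|y|\le A\sqrt T$ is at least a positive constant, because $\ell\ge c1_{\{y\le y_0\}}$. This proves \eqref{blind}.

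Thus, in the situation of part 2, a strategy that ignores the initial wealth loses a factor of at least $T^{\beta-1/2-o(1)}$ at some initial wealth in this range.

\section{Conclusion}
For the markets considered here, the long-run risk-sensitive problem determines the order of magnitude of minimal downside risk at every nondegenerate target, and not only its exponential rate. Its optimal strategies also attain this order, provided that risk aversion is allowed to follow wealth. The power of the horizon depends on jumps and constraints, and can change discontinuously where a constraint starts to bind.

We have not computed the constant $c_\ell$. The argument also does not cover unbounded market coefficients, such as those of affine models, or unbounded portfolios.

\appendix
\section{Proof of Proposition \ref{long}}\label{appA}
The following lemma is the argument of Hairer and Mattingly \cite{HM}. Contractions of this kind were used for risk-sensitive portfolios by Pitera and Stettner \cite{PiS}. The tilted measure, and the use of H\"older's inequality in Step 5, are as in Guasoni and Robertson \cite{GR}.

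\begin{lemma}\label{harris}
Let $g\ge1$, and consider a family of Markov kernels with $Pg\le\rho g+C$, where $\rho<1$. Suppose that for each $G$ there is $\delta>0$ such that $|P(x,B)-P'(x',B)|\le1-\delta$ for all $P,P'$ in the family, all Borel $B$, and all $x,x'$ with $g(x)+g(x')\le G$. Then there are $\epsilon>0$ and $\varrho<1$ such that, with $d(x,x')=2+\epsilon g(x)+\epsilon g(x')$,
\[
Pf(x)-P'f(x')\le\varrho\,[f]\,d(x,x'),\qquad[f]:=\sup_{x,x'}\frac{f(x)-f(x')}{d(x,x')}.
\]
\end{lemma}
\begin{proof}
Let $[f]=1$. After subtracting a constant, $|f|\le1+\epsilon g$. With $S=g(x)+g(x')$, the left side is then at most
\[
2\sup_B|P(x,B)-P'(x',B)|+\epsilon(\rho S+2C).
\]
Take $G=4C/(1-\rho)$ and $\epsilon=\delta/(2C)$. The bound is at most $2+\epsilon S(1+\rho)/2$ if $S\ge G$, and at most $2-\delta+\epsilon\rho S$ otherwise.
\end{proof}

By Assumption~\ref{A1}(iii) and compactness, for all $A,\epsilon>0$ there is $\delta>0$ such that
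\begin{equation}\label{equiv}
|x|,|x'|\le A\ \text{ and }\ P_1(x',B)\ge\epsilon\quad\Longrightarrow\quad P_1(x,B)\ge\delta .
\end{equation}
Below, $\theta$ and $\vartheta=\theta+\eta$ range over a compact subset of $(0,\infty)$.

\emph{Step 1: one period.} For Borel $f$ with $|f|\le Cv$, let
\[
\mathcal T_\theta f(x)=\min_h\ln\E_x[V_1^{-\theta}e^{f(X_1)}].
\]
The strategies form a weakly compact convex subset of a separable $L^2$ space. The expectation is norm continuous in $h$, and it is convex because $\ln V_1^h$ is concave in $h$. So a minimizer exists, and it can be selected measurably in the parameters \cite{BPu}.

Let $V^*$ be its wealth, and let $Q$ have density $Z=(V_1^*)^{-\theta}e^{f(X_1)-\mathcal T_\theta f(x)}$. Pool $V^*$ with a small amount of any $V$ and differentiate. This gives $\E^Q[V_1/V_1^*]\le1$. Jensen's inequality then gives
\begin{equation}\label{tangent}
\mathcal T_\vartheta\tilde f(x)-\mathcal T_\theta f(x)\ge\E^Q_x[(\tilde f-f)(X_1)-\eta\ln V_1^*].
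\end{equation}

\emph{Step 2: a priori bounds.} The functions $f_N=\mathcal T_\theta^N0$ are bounded, and $|f_{N+1}-f_N|\le C$ by monotonicity. Put $\epsilon=(1-\rho_0)/4$ and $f=f_N-\sup(f_N-\epsilon v)$. Then $f\le\epsilon v$. By \eqref{lyap}, \eqref{mom} and Cauchy--Schwarz,
\[
f\le C+\mathcal T_\theta f\le C+\epsilon\rho_0v.
\]
So there is a point $x'$ in a fixed ball with $f(x')\ge-1$. There $\E_{x'}[V_1^{-\theta}e^{f(X_1)}]\ge c$, and the integrand has a bounded second moment. Hence $P_1(x',\{f\ge-C\})\ge c$.

Now \eqref{equiv} and the inequality $\E[V_1^{-\theta}1_B]\ge\mathbb P(B)^2/\E V_1^\theta$ bound $f$ below on each ball, uniformly in $N$. By Jensen's inequality $f\ge P_1f-C$. So, by \eqref{lyap}, $f+\epsilon v\ge1+\inf(f+\epsilon v)$ outside a fixed ball. The infimum is therefore approached inside that ball. We conclude that
\begin{equation}\label{class}
|f|\le\epsilon v+C,\qquad|\mathcal T_\theta f-f|\le C .
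\end{equation}

\emph{Step 3: contraction.} If $f$ satisfies \eqref{class}, then $\|Z\|_2+\|Z^{-1}\|_2\le Ce^{2\epsilon v(x)}$. With $\rho=(1+\rho_0)/2$ and $g\in\{v,w\}$, Cauchy--Schwarz and Jensen give
\begin{equation}\label{tilt}
\E^Q_xe^{qg(X_1)}\le e^{q(C+\rho g(x))}\quad(0\le q\le1),\qquad\E_x^Qe^{|\ln V_1|}\le Ce^{v(x)}.
\end{equation}
For any $B$, either $B$ or its complement has $P_1(0,\cdot)$-measure at least $\frac12$. By \eqref{equiv} and the bound on $Z^{-1}$, that set has $Q$-probability bounded below for $x$ in a ball. So Lemma~\ref{harris} applies to the family of all these kernels, with either weight.

Use the weight $v$, and apply \eqref{tangent} in both directions with $\eta=0$. This gives $[f_{N+1}-f_N]\le C\varrho^N$. Hence $f_N-f_N(0)$ converges in the $v$-weighted norm to a function $\phi_\theta$. It satisfies \eqref{class} and $\mathcal T_\theta\phi_\theta=\phi_\theta+K(\theta)$ for a constant $K(\theta)$. In the same way, \eqref{tangent} gives
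\[
[\phi_\vartheta-\phi_\theta]\le\varrho\,[\phi_\vartheta-\phi_\theta]+C|\eta|.
\]
This proves (ii), and then $|K(\vartheta)-K(\theta)|\le C|\eta|$.

Define $h^\theta$ by using the minimizer for $\phi_\theta$ in every period. Then $\chi^\theta$ is a martingale, and Step 1 gives (i). Part (iii) follows from \eqref{tilt} and Lemma~\ref{harris}, after enlarging $\rho$. Finally,
\[
\E_xV_N^{-\theta}=e^{NK(\theta)+\phi_\theta(x)}\,\E^\theta_x\big[(V_N/V_N^\theta)^{-\theta}e^{-\phi_\theta(X_N)}\big].
\]
The last expectation is bounded below by Jensen's inequality, and bounded above when $h=h^\theta$. This identifies $K$ as the stated limit.

\emph{Step 4: moments.} Define $\kappa(\theta)=\E^\theta_{\pi_\theta}\ln V_1^\theta$. By Lemma~\ref{harris}, the series
\[
\psi(x)=\sum_{i\ge1}\E^\theta_x[\zeta^\theta_i-\zeta^\theta_{i-1}]
\]
converges, with $|\psi|\le Cv$. Then $M_N=\zeta_N^\theta+\psi(X_N)-\psi(x)$ is a martingale under the tilted measure. By \eqref{tilt}, $\E^\theta_xM_1^4\le Cw(x)$. Put $\sigma^2(\theta)=\E^\theta_{\pi_\theta}M_1^2$. Lemma~\ref{harris} with weight $w$ gives $|\E^\theta_xM_N^2-N\sigma^2(\theta)|\le Cw(x)$, and Burkholder's inequality gives $\E^\theta_xM_N^4\le CN^2w(x)$. The estimates in (iv) follow, as does $|\E^\theta_x\zeta_N^\theta|\le Cv(x)$.

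\emph{Step 5: the curvature of $K$.} Write $H=K(\vartheta)-K(\theta)+\eta\kappa(\theta)$ and $f=\phi_\theta-\eta\psi$. The quantity $\ln\E_x[(V_N^\theta)^{-\vartheta}e^{f(X_N)}]$ equals
\[
f(x)+N(K(\theta)-\eta\kappa(\theta))+\ln\E^\theta_xe^{-\eta M_N}.
\]
By Jensen's inequality it is also at least
\[
NK(\vartheta)+\phi_\vartheta(x)+\E^\vartheta_x\big[(f-\phi_\vartheta)(X_N)+\vartheta\ln(V_N^\vartheta/V_N^\theta)\big].
\]
Integrate both expressions against $\pi_\vartheta$. By \eqref{tilt} and H\"older's inequality, $\E^\theta_xe^{c_N|M_N|}\le C_Ne^{w(x)}$, and $\pi_\vartheta(e^w)\le C$. A Taylor expansion therefore gives, for fixed $N$ and small $\eta$,
\begin{equation}\label{curv}
H+\vartheta\Gamma\le\tfrac12\eta^2(\sigma^2(\theta)+C/N)+C_N|\eta|^3,\qquad\Gamma:=\E^\vartheta_{\pi_\vartheta}\ln(V_1^\vartheta/V_1^\theta)\ge0 .
\end{equation}

For a lower bound, put $R=V_N^\vartheta/V_N^\theta$ and $G=-\eta\zeta^\theta_N+(\phi_\vartheta-\phi_\theta)(X_N)$. By (i) and H\"older's inequality,
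\[
e^{NH}=\E^\theta_0[R^{-\vartheta}e^G]\ge\big(\E_0^\theta e^{G/(1+\vartheta)}\big)^{1+\vartheta}.
\]
Take $N=\lceil|\eta|^{-3/2}\rceil$. Then $\E_0^\theta G^2=N\eta^2(\sigma^2(\theta)+o(1))$, while $\E_0^\theta G$ and $\E_0^\theta|G|^3$ are $o(N\eta^2)$. Since $e^z\ge1+z+z^2/2+z^3/6$, we obtain
\[
H\ge\tfrac12\eta^2\big(\sigma^2(\theta)/(1+\theta)-o(1)\big).
\]

Both bounds are locally uniform in $\theta$. So $K'=-\kappa$ is locally Lipschitz, and $K''$ satisfies the inequalities in (v). If $\mathcal J$ is a single point, then $R=1$, H\"older's inequality is not needed, and $K''=\sigma^2$.

The log-wealth of $\frac12(h^\theta+h^\vartheta)$ exceeds the mean of the two log-wealths by at least $\frac18\int|\Sigma'(h^\theta-h^\vartheta)|^2dt$. So (i) bounds $\Gamma$ below, and \eqref{curv} gives, wherever $K''$ exists,
\begin{equation}\label{response}
\sigma^2(\theta)-K''(\theta)\ge\frac\theta2\limsup_{\eta\to0}\eta^{-2}\,\E^\vartheta_{\pi_\vartheta}\int_0^1|\Sigma(X_t)'(h_t^\vartheta-h_t^\theta)|^2dt .
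\end{equation}

\emph{Step 6: continuity of $\sigma^2$.} Take $x=0$, $N=\lceil|\eta|^{-1/2}\rceil$ and $R=V_N^\vartheta/V_N^\theta$. By the formula for $\chi$ and the Lipschitz bounds of Step 3,
\[
\E_0^\theta\ln(\chi_N^\theta/\chi_N^\vartheta)+\vartheta\,\E^\theta_0[-\ln R]\le CN|\eta|\le C|\eta|^{1/2}.
\]
Both terms on the left are nonnegative. By Pinsker's inequality, the two tilted measures on $\mathcal F_N$ differ by at most $C|\eta|^{1/4}$ in total variation. Since $\E_0^\theta[R-1-\ln R]\le\E_0^\theta[-\ln R]$, we also have $\E^\theta_0|\ln R|\le C|\eta|^{1/4}$. As $\kappa$ is Lipschitz, $\E_0^\theta|\zeta_N^\vartheta-\zeta_N^\theta|\le C|\eta|^{1/4}$.

Truncate $(\zeta_N^\theta)^2/N$ and $(\zeta_N^\vartheta)^2/N$ at a level $A\ge1$, and use (iv). This gives
\[
|\sigma^2(\vartheta)-\sigma^2(\theta)|\le CA|\eta|^{1/4}+C/A.
\]
The choice $A=|\eta|^{-1/8}$ completes the proof. \qed

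\section{A Criterion for the Non-Lattice Condition}\label{appB}
\begin{lemma}
Write $W=(W^1,W^2)$ and $\Sigma=(\Sigma_1,\Sigma_2)$. Suppose that $W^2$ does not drive the factor and that $\Sigma_2\Sigma_2'>0$ everywhere. Then $\theta$ is non-lattice, unless $h^\theta=0$ almost everywhere when $X_0$ has law $\pi_\theta$.
\end{lemma}
\begin{proof}
Write $V_1^{-\theta}=\mathcal Z^he^{A(h)}$, where $\mathcal Z^h$ is the Dol\'eans exponential of $-\theta\int h'\Sigma_2dW^2$. The functional $A(h)$ consists of stochastic integrals against $W^1$ and $\tilde\mu$ that are linear in $h$, and of integrals against $dt$ and $\mu$ of convex functions of $h$.

Under $\mathcal Z^h\cdot\mathbb P$, the pair $(W^1,\mu)$ is still an $(\mathcal F_t)$-Brownian motion and Poisson measure. Let $\bar h$ be the predictable projection of $h$, under this measure, on the filtration $(\mathcal F^1_t)$ of that pair. The conditional expectation of $A(h)$ given $\mathcal F_1^1$ is at least $A(\bar h)$. By Jensen's inequality, $\bar h$ does at least as well as $h$ in the one-period problem.

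The minimizer is unique, since $\Sigma\Sigma'>0$. Hence $h^\theta$ is $(\mathcal F^1_t)$-predictable. Given $X_0$ and $\mathcal F^1_1$, the variable $\ln V_1^\theta$ is then Gaussian with variance $\int_0^1|\Sigma_2'h^\theta|^2dt$. This variance is positive with positive probability.
\end{proof}

\end{document}
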